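\documentclass[a4paper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\Fr}{\mathrm{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks[1]
\title{On Distance Preservation by Ghost Features:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ghost features are the readings of a single-pixel detector that observes an object under random binary illumination.
Sato (2019) stated two Bernstein-type theorems, for ghost imaging and ghost cytometry, according to which these features preserve distances between objects.
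We show that both theorems are false as printed, and that no constant factor in the exponent repairs them.
We then derive corrected versions from one inequality for Bernoulli quadratic forms, which has a short and self-contained proof.
Sato's variance terms are kept with their exact constants. The scale terms must be enlarged, and ours are optimal in the worst case up to a logarithm of the sparsity.
\end{abstract}

\section{Introduction}
In computational ghost imaging \cite{Shapiro}, an object $X$ is lit by random patterns $B_1,\dots,B_M$, and only the total intensities
\[
G_m(X)=\sum_{i,j}B_m(i,j)X(i,j)
\]
are recorded. \textit{Ghost cytometry} \cite{Ota} obtains similar signals by moving a cell across one fixed pattern, and gives them to a classifier without forming an image.

Sato \cite{Sato} proposed an explanation of why this works: the signals nearly preserve Frobenius distances, and therefore the radial basis function (RBF) kernel. His main results, Theorems 3.11 and 3.13 of \cite{Sato}, bound the probability of a relative error $\epsilon$ by
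\begin{align}
2\exp\left(-\frac{\epsilon^2M}{2(\text{variance}+\text{scale}\cdot\epsilon)}\right).\label{eq:form}
\end{align}
The point of these bounds is that they contain the true variance. For sparse patterns, it can be far smaller than a subGaussian proxy.

The printed statements cannot be proved at full strength, because they are false (Section~\ref{sec:discussion}). In this paper, we prove the following corrections, for all objects, all $M$, all sparsity levels and all $\epsilon>0$.
\begin{itemize}
\item For ghost imaging (Theorem~\ref{thm:gi}), the two-sided estimate is unchanged and the variance term is slightly improved. The only loss is a larger scale.
\item For ghost cytometry (Theorem~\ref{thm:gc}), the variance term is unchanged and the scale is larger. The normalization and the bias term are also corrected.
\end{itemize}
Both results rest on one observation: the compensator of the exponential martingale of a Bernoulli quadratic form is a convex function that bounds its own squared gradient. We use no decoupling, Gaussian comparison or moment expansion. The diagonal terms and the sample mean need no separate tail estimates, and no concentration theorem is quoted.

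\section{Related work}
Ghost features are random projections in the sense of Johnson and Lindenstrauss \cite{JL}. Short proofs for subGaussian projections are known \cite{GP}, and random Toeplitz matrices, which model a moving object, were studied by Sanandaji et al.\ \cite{SVW}. The squared length of a projection is a quadratic form, so the Hanson--Wright inequality \cite{HW,RV} applies. Ziemann \cite{Ziemann} gave an elementary martingale proof of that inequality. It involves the subGaussian proxy rather than the variance. The sharp version of Sk\'orski \cite{Skorski} assumes strict subGaussianity, which a biased coin lacks.

Sparsity is taken into account by Zhou \cite{Zhou} and Dai et al.\ \cite{DHWZ}, and by the $U$-statistic inequality of Gin\'e et al.\ \cite{GLZ}. These works use decoupling and lose a constant factor in the variance term, so they do not give \eqref{eq:form} with Sato's constant.

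The closest argument to ours is that of Houdr\'e and Reynaud-Bouret \cite{HRB}. They form an exponential supermartingale and control the predictable moments of each order by Talagrand's inequality. We keep the exact compensator in one piece and apply a self-bounding inequality once. That inequality, Lemma~\ref{lem:self}, is a special case of a result of Maurer \cite{Maurer}, and the proof we include is Ledoux's entropy method \cite{Ledoux}. Removing a compensator by H\"older's inequality is familiar from proofs of Novikov's criterion. We have not seen Lemma~\ref{lem:quad}, or a correction of \cite{Sato}, in the literature.

\section{Analysis}
We state two lemmas, then the corrected theorems, and then the counterexamples. The proofs are in the appendix.

Throughout, $q\in(0,1)$ and $s=q(1-q)\le 1/4$. The objects $X\ne Y$ are real $H\times W$ matrices, and $D=X-Y$. We write $\|\cdot\|_2$, $\|\cdot\|_\Fr$ and $\|\cdot\|$ for the Euclidean, Frobenius and operator norms, and $\bbS[D]$ for the sum of the entries of $D$.

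\subsection{Motivations and preliminary lemmas}
Let $x=(x_1,\dots,x_N)^\top$ have independent coordinates, each equal to $1-q$ with probability $q$ and to $-q$ otherwise. Thus $\bbE[x_k]=0$ and $\bbE[x_k^2]=s$.

Equation (36) of \cite{Sato} factorizes the moment generating function of a quadratic form in $x$ over its monomials, using an inequality for associated variables. The monomials are uncorrelated, but they are neither associated nor independent. For example, $x_1x_2$, $x_2x_3$ and $x_1x_3$ always have a positive product. Lemma~\ref{lem:quad} takes the place of that step.

\begin{lemma}[Self-bounding]\label{lem:self}
Let $R:\bbR^N\to[0,\infty)$ be convex and differentiable, with $\|\nabla R\|_2^2\le 2aR$ for some $a>0$. Then, for $0<t<1/a$,
\[
\log\bbE[e^{tR(x)}]\le\frac{t\,\bbE[R(x)]}{1-at}.
\]
\end{lemma}

\begin{lemma}[Exponential inequality]\label{lem:quad}
Let $A$ be a symmetric $N\times N$ matrix. Put $L_{kl}=2A_{kl}$ for $l<k$ and $L_{kl}=0$ otherwise. Let $\rho>0$ satisfy $\|L\|\le\rho$ and $\max_k|A_{kk}|\le\rho$, and set
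\begin{align}
F=x^\top Ax-s\operatorname{tr}A,\qquad
V=s(1-2q)^2\sum_kA_{kk}^2+4s^2\sum_{l<k}A_{kl}^2.\label{eq:V}
\end{align}
Then, for $3\rho|\lambda|<1$,
\[
\log\bbE[e^{\lambda F}]\le\frac{\lambda^2V}{2(1-3\rho|\lambda|)}.
\]
\end{lemma}

Here $V$ is exactly the variance of $F$. We pass to tails in the usual way. If a random variable $Z$ satisfies $\log\bbE[e^{\lambda Z}]\le\lambda^2V/(2(1-c\lambda))$ for $0<\lambda<1/c$, then
\begin{align}
\bbP[Z\ge t]\le\exp\left(-\frac{t^2}{2(V+ct)}\right)\qquad(t>0).\label{eq:chernoff}
\end{align}
This is Markov's inequality with $\lambda=t/(V+ct)$, or with $\lambda=1/(2c)$ if $V=0$.

\subsection{Ghost Features in Ghost Imaging}
Let $B_1,\dots,B_M$ be $H\times W$ matrices whose entries are all independent Bernoulli variables with mean $q$. With $G_m$ as in the introduction, the centered feature vector $g(X)\in\bbR^M$ has coordinates
\[
g_m(X)=G_m(X)-\frac1M\sum_{m'=1}^MG_{m'}(X).
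\]

\begin{definition}[\cite{Sato}, Definition 3.8]
List the entries of $D$ as a vector $w\in\bbR^{HW}$, and put
\[
\Gamma_q(D)=\frac{(1-2q)^2}{s}\sum_kw_k^4+4\sum_{l<k}w_k^2w_l^2.
\]
\end{definition}

\begin{theorem}\label{thm:gi}
For every $\epsilon>0$, the estimate
\begin{align}
\left(1-\frac1M-\epsilon\right)\|D\|_\Fr^2\le\frac{\|g(X)-g(Y)\|_2^2}{Mq(1-q)}\le\left(1-\frac1M+\epsilon\right)\|D\|_\Fr^2\label{eq:gi}
\end{align}
fails with probability at most
\[
\delta=2\exp\left(-\frac{\epsilon^2M}{2\left(\frac{\Gamma_q(D)}{\|D\|_\Fr^4}+\frac{9}{q(1-q)}\,\epsilon\right)}\right).
\]
\end{theorem}

\textbf{Remark\,1.}
Theorem 3.11 of \cite{Sato} asserts \eqref{eq:gi} with the bound \eqref{eq:form}, taking $(1+2/M^2)\Gamma_q(D)/\|D\|_\Fr^4$ as the variance and $\Lambda_q(D)/\|D\|_\Fr^2$ as the scale, where
\[
\Lambda_q(D)=\max\left\{\frac{2(1-q)}q\max_{k\ne l}|w_kw_l|,\ \frac{|1-2q|}q\max_kw_k^2\right\}.
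\]
That scale tends to zero when $D$ is spread evenly over many pixels, and this is where the statement fails. It equals $(1-q)/q$ when $D$ has just two nonzero entries and they are equal. Hence, for $q\le1/2$, we recover the object-independent version in Remark~1 of \cite{Sato} up to an absolute constant in the scale alone.

\subsection{Ghost Features in Ghost Cytometry}
Now let $B$ be a single $H\times M$ matrix of independent Bernoulli variables with mean $q$, extended by zero outside columns $1,\dots,M$. The feature vector $G(X)$ has coordinates
\[
G_m(X)=\sum_{i=1}^H\sum_{j=1}^WB(i,j+m-W)X(i,j),\qquad 1\le m\le M+W-1.
\]

\begin{definition}
For $0\le d<W$, let $C_{ii'}(d)=\sum_{j=1}^{W-d}D(i,j)D(i',j+d)$. Put
\begin{align*}
\Psi_q(D)&=\frac{(1-2q)^2}s\sum_iC_{ii}(0)^2+4\sum_{i<i'}C_{ii'}(0)^2+4\sum_{d=1}^{W-1}\sum_{i,i'}C_{ii'}(d)^2,\\
\alpha(D)&=\sum_i\Bigl(\sum_j|D(i,j)|\Bigr)^2\le W\|D\|_\Fr^2.
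\end{align*}
Let $\bbS_m[D]$ be the sum of the entries $D(i,j)$ with $1\le j+m-W\le M$.
\end{definition}

The function $\Psi_q$ is that of \cite[Definition 3.12]{Sato}, with the sum over pairs written out. We have $\bbS_m[D]=\bbS[D]$ for $W\le m\le M$, when the whole object is inside the pattern.

\begin{theorem}\label{thm:gc}
For every $\epsilon>0$, the estimate
\begin{align}
(1-\epsilon)\|D\|_\Fr^2\le\frac{\|G(X)-G(Y)\|_2^2}{Mq(1-q)}\le(1+\epsilon)\|D\|_\Fr^2+\frac{2q}{1-q}\cdot\frac1M\sum_m\bbS_m[D]^2\label{eq:gc}
\end{align}
fails with probability at most
\[
\delta=2\exp\left(-\frac{\epsilon^2M}{2\left(\frac{\Psi_q(D)}{\|D\|_\Fr^4}+\frac{7\alpha(D)}{q(1-q)\|D\|_\Fr^2}\,\epsilon\right)}\right).
\]
\end{theorem}

\textbf{Remark\,2.}
Theorem 3.13 of \cite{Sato} asserts
\[
\left|\frac{\|G(D)\|_2^2}{s(M+W-1)}-\|D\|_\Fr^2\right|\le\epsilon\|D\|_\Fr^2+\frac q{1-q}\bbS[D]^2
\]
with the same variance term and the scale $\Phi_q(D)/\|D\|_\Fr^2$, where
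\[
\Phi_q(D)=\max\left\{\frac{2(1-q)}q\max_{(i,0)\ne(i',d)}|C_{ii'}(d)|,\ \frac{|1-2q|}q\max_iC_{ii}(0)\right\}.
\]
Our normalization by $M$ and the partial sums come from the identity
\[
\bbE\bigl[\|G(D)\|_2^2\bigr]=sM\|D\|_\Fr^2+q^2\sum_m\bbS_m[D]^2.
\]
Both changes vanish as $M\to\infty$ with $D$ fixed. Our lower bound needs no bias term. In the upper bound, the factor $2$ cannot be replaced by $1$. To see this, take $W=1$ and $D\equiv H^{-1/2}$, and let $H\to\infty$ with $M$ fixed. By the central limit theorem, $\|G(D)\|_2^2$ is asymptotically normal with standard deviation of order $\sqrt H$. With the factor $1$, the threshold would be only $\epsilon sM$ above the mean, so the failure probability would tend to $1/2$. But $\alpha(D)=1$ and $\Psi_q(D)\to2$, so the limit of $\delta$ is small for large $M$.

\subsection{Discussion}\label{sec:discussion}
We now show why the scales had to change. Let $H$ be even and $n=HW$. Let $D_*$ equal $n^{-1/2}$ on the top $H/2$ rows and $-n^{-1/2}$ on the others. Then $\|D_*\|_\Fr=1$, $\alpha(D_*)=W$, and $\bbS[D_*]=\bbS_m[D_*]=0$.

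\textbf{A finite counterexample.}
Take $H=16$, $W=1$, $M=2$, $q=1/2$ and $\epsilon=14$. The two illumination models coincide, $\Gamma_q=\Psi_q=15/8$, and $\Lambda_q=\Phi_q=1/8$. Both printed theorems give a failure probability below $2e^{-42}$. However, with probability $2^{-32}>2e^{-42}$, the first pattern lights exactly the top half and the second exactly the bottom half. Then $g(D_*)=G(D_*)=(2,-2)^\top$, and the normalized squared distance is $16>1+\epsilon$.

The failure is not confined to large $\epsilon$ or small $M$.

\begin{proposition}\label{prop:lower}
Fix $q,H,W$, $0<\epsilon<n-1$ and $\Delta>0$. Suppose that, in ghost imaging,
\[
\bbP\left[\frac{\|g(D_*)\|_2^2}{sM}>1+\epsilon\right]\le2\exp\left(-\frac{\epsilon^2M}{2\Delta}\right)\quad\text{for all large }M.
\]
Then
\[
\Delta\ge\left(1-\frac1n\right)\frac{\epsilon}{4s\log(1/s)}.
\]
For $G(D_*)$ in ghost cytometry, normalized by either $sM$ or $s(M+W-1)$, the same hypothesis forces a lower bound $W$ times as large.
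\end{proposition}

As $H\to\infty$ with $q$ and $W$ fixed, we have $\Gamma_q(D_*)\to2$, $\Psi_q(D_*)\le4W+o(1)$, and $\Lambda_q(D_*),\Phi_q(D_*)\to0$. For large $H$, the printed theorems would therefore allow $\Delta=3$ and $\Delta=5W$, respectively. Since $s\log(1/s)\to0$ as $q\to0$, their exponents are too large by an unbounded factor at every fixed $\epsilon>0$.

For the same objects, our theorems give $\Delta=3+9\epsilon/s$ and $\Delta=W(5+7\epsilon/s)$. When $\epsilon\ge s$, these are within a factor $O(\log(1/s))$ of the best possible values. We do not close this logarithmic gap.

The application to kernels survives. Let $\kappa_\gamma(X,Y)=\exp(-\gamma\|X-Y\|_\Fr^2)$ with $\gamma>0$, and let $\beta=\gamma/(sM)$. Then \eqref{eq:gi} says that
\[
\kappa_\gamma(X,Y)^{1-1/M+\epsilon}\le\exp\bigl(-\beta\|g(X)-g(Y)\|_2^2\bigr)\le\kappa_\gamma(X,Y)^{1-1/M-\epsilon}.
\]
For a prescribed $\delta\in(0,1)$, this holds with probability at least $1-\delta$ once
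\[
M\ge\left(\frac{2\Gamma_q(D)}{\epsilon^2\|D\|_\Fr^4}+\frac{18}{s\epsilon}\right)\log\frac2\delta.
\]
The $\epsilon^{-2}$ term is the one predicted in \cite{Sato}.

\section{Conclusion}
The two distance-preservation theorems of \cite{Sato} have the right variance terms, but their scale terms are too small. Once corrected, both follow by inserting an explicit matrix into Lemma~\ref{lem:quad}. The lemma applies equally to any other optical design whose signals are linear in independent Bernoulli pixels of a common density.

\begin{thebibliography}{99}
\bibitem{Shapiro} J.~H. Shapiro. Computational ghost imaging. \textit{Phys. Rev. A}, 78:061802, 2008.
\bibitem{Ota} S. Ota et al. Ghost cytometry. \textit{Science}, 360:1246--1251, 2018.
\bibitem{Sato} I. Sato. On learning from ghost imaging without imaging. arXiv:1903.06009, 2019.
\bibitem{JL} W.~B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \textit{Contemp. Math.}, 26:189--206, 1984.
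\bibitem{GP} A. Garivier and E. Pilliat. On sparsity and sub-Gaussianity in the Johnson--Lindenstrauss lemma. arXiv:2409.06275.
\bibitem{SVW} B.~M. Sanandaji, T.~L. Vincent, and M.~B. Wakin. Concentration of measure inequalities for Toeplitz matrices with applications. arXiv:1112.1968.
\bibitem{HW} D.~L. Hanson and F.~T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. \textit{Ann. Math. Statist.}, 42:1079--1083, 1971.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \textit{Electron. Commun. Probab.}, 18(82):1--9, 2013.
\bibitem{Ziemann} I. Ziemann. An elementary proof of the Hanson--Wright inequality. arXiv:2509.00881.
\bibitem{Skorski} M. Sk\'orski. A sharp Hanson--Wright inequality by diagonal tilting. arXiv:2612.51047.
\bibitem{Zhou} S. Zhou. Sparse Hanson--Wright inequalities for subgaussian quadratic forms. arXiv:1510.05517.
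\bibitem{DHWZ} G. Dai, Y. He, K. Wang, and Y. Zhu. Concentration of bounded sparse chaoses and sparse Khatri--Rao embeddings. arXiv:2609.28875.
\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a, and J. Zinn. Exponential and moment inequalities for $U$-statistics. arXiv:math/0003228.
\bibitem{HRB} C. Houdr\'e and P. Reynaud-Bouret. Exponential inequalities, with constants, for $U$-statistics of order two. In \textit{Stochastic Inequalities and Applications}, pages 55--69. Birkh\"auser, 2003.
\bibitem{Maurer} A. Maurer. Concentration inequalities for functions of independent variables. \textit{Random Structures Algorithms}, 29:121--138, 2006.
\bibitem{Ledoux} M. Ledoux. On Talagrand's deviation inequalities for product measures. \textit{ESAIM Probab. Statist.}, 1:63--87, 1996.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:self}}
Put $Z=e^{tR}$, $K(t)=\log\bbE[Z]$, and
\[
U_k=\frac{\bbE[Z\mid x_1,\dots,x_k]}{\bbE[Z\mid x_1,\dots,x_{k-1}]},\qquad d_k=t\Bigl(R-\min_{x_k}R\Bigr),
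\]
where the minimum is over the two values of $x_k$. These values differ by $1$, so convexity gives $0\le d_k\le t|\partial_kR|$. The variable $Ze^{-d_k}$ does not depend on $x_k$, and the average of $U_k$ over $x_k$ is $1$. Since $\log U_k\le d_k-1+U_ke^{-d_k}$, we get
\[
\bbE[Z\log U_k]\le\bbE\bigl[Z(d_k-1+e^{-d_k})\bigr]\le\tfrac12\bbE[Zd_k^2].
\]
Sum over $k$, using $\sum_k\log U_k=tR-K$ and $\sum_kd_k^2\le2at^2R$, and divide by $\bbE[Z]$. The result is $tK'-K\le at^2K'$, that is, $(K/t)'\le aK'$. Integrating from $0$ gives $K(t)/t-\bbE[R]\le aK(t)$. \qed

\section{Proof of Lemma \ref{lem:quad}}
Let $\lambda\ne0$. The claim is unchanged when $(A,\rho,\lambda)$ is replaced by $(cA,|c|\rho,\lambda/c)$. Taking $c=\lambda/(1-\rho|\lambda|/2)$, we may assume that $\lambda=1/(1+\rho/2)$. The condition $3\rho\lambda<1$ then reads $\rho<2/5$.

Since $x_k^2=s+(1-2q)x_k$, we have
\[
F=\sum_kx_ku_k,\qquad\text{where } u=h+Lx,\quad h_k=(1-2q)A_{kk}.
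\]
Put $\ell(y)=\log\bbE[e^{yx_1}]$ and $R=\sum_k\ell(u_k)$. Each $u_k$ depends only on $x_1,\dots,x_{k-1}$. Integrating out $x_N,\dots,x_1$ in turn therefore gives $\bbE[e^{F-R}]=1$.

\medskip\noindent\textbf{Step 1: reduction to the mean of $R$.}
We have $\ell\ge0$ by Jensen's inequality. Also $0\le\ell''\le1/4$, because $\ell''(y)$ is the variance of a tilted Bernoulli variable. Taylor's formula gives the standard bound
\[
0\le\ell\bigl(y-4\ell'(y)\bigr)\le\ell(y)-2\ell'(y)^2.
\]
Hence $R$ is convex and nonnegative, and $\|\nabla R\|_2^2\le\rho^2\sum_k\ell'(u_k)^2\le\rho^2R/2$. Apply H\"older's inequality, and then Lemma~\ref{lem:self} with $a=\rho^2/4$ and $t=\lambda/(1-\lambda)=2/\rho$:
\begin{align}
\log\bbE[e^{\lambda F}]\le\lambda\log\bbE[e^{F-R}]+(1-\lambda)\log\bbE[e^{tR}]\le\frac{\lambda\,\bbE[R]}{1-\rho/2}.\label{eq:step1}
\end{align}

\noindent\textbf{Step 2: the mean of $R$.}
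For a random variable $z$ with $|z|\le b<3$, the exponential series and $j!\ge2\cdot3^{j-2}$ $(j\ge2)$ give
\begin{align}
\log\bbE[e^z]\le\bbE[e^z]-1\le\bbE[z]+\frac{\bbE[z^2]}{2(1-b/3)}.\label{eq:series}
\end{align}
Fix $k$. Put $v_k=s\sum_lL_{kl}^2\le\rho^2/4$ and $r=v_k/(2(1-\rho/3))\le\rho/2$. Use Jensen's inequality, and then apply \eqref{eq:series} to each $x_kL_{kl}x_l$ conditionally on $x_k$:
\[
\bbE[\ell(u_k)]\le\log\bbE[e^{x_ku_k}]\le\log\bbE\bigl[e^{h_kx_k+rx_k^2}\bigr].
\]
The last exponent has absolute value at most $(|h_k|+r)|x_k|\le3\rho/2$. By \eqref{eq:series} again,
\[
\bbE[\ell(u_k)]\le sr+\frac{s(|h_k|+r)^2}{2(1-\rho/2)}
\le\frac{s\bigl(h_k^2+2r(1+\rho)\bigr)}{2(1-\rho/2)}
\le\frac{s(h_k^2+v_k)}{2(1-2\rho)}.
\]
Here we used $2|h_k|+r\le3\rho$, and then $(1+\rho)(1-2\rho)\le1-\rho\le(1-\rho/2)(1-\rho/3)$. Summing over $k$ gives $\bbE[R]\le V/(2(1-2\rho))$. Thus \eqref{eq:step1} yields
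\[
\log\bbE[e^{\lambda F}]\le\frac{\lambda V}{2(1-5\rho/2)}=\frac{\lambda^2V}{2(1-3\rho\lambda)},
\]
since $\lambda(1+\rho/2)=1$. \qed

\section{Proof of Theorem \ref{thm:gi}}
By linearity, $g(X)-g(Y)=g(D)$, and we may assume $\|D\|_\Fr=\|w\|_2=1$. Let $x$ list the variables $B_m(i,j)-q$, pattern by pattern. Centering removes the constant $q\bbS[D]$ from each $G_m(D)$, so
\[
\|g(D)\|_2^2=x^\top Ax,\qquad A=I_M\otimes ww^\top-\tfrac1M\mathbf{1}\mathbf{1}^\top\otimes ww^\top,\qquad\operatorname{tr}A=M-1.
\]
The first term of $A$ is block diagonal with blocks of Frobenius norm $1$, and the second term has Frobenius norm $1$. Each contributes at most $\sqrt2$ to $\|L\|$. As $|A_{kk}|\le1$, we may take $\rho=2\sqrt2$, so that $3\rho<8.5$.

In \eqref{eq:V}, each diagonal block of $A$ contributes $(1-1/M)^2s^2\Gamma_q(D)$, and the other blocks contribute $2s^2(1-1/M)$ in total. Hence $V\le s^2(M\Gamma_q(D)+2)$. Apply Lemma~\ref{lem:quad} and \eqref{eq:chernoff} to $\pm F$, with $t=\epsilon sM$. The estimate \eqref{eq:gi} fails with probability at most
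\[
2\exp\left(-\frac{\epsilon^2M}{2\bigl(\Gamma_q(D)+2/M+8.5\,\epsilon/s\bigr)}\right).
\]
If $\epsilon M\ge4s$, then $2/M\le\epsilon/(2s)$, and this is at most $\delta$. Otherwise $\delta\ge2e^{-\epsilon Ms/18}>1$, and there is nothing to prove. \qed

\section{Proof of Theorem \ref{thm:gc}}
Assume $\|D\|_\Fr=1$, write $\alpha=\alpha(D)$, and extend $D$ by zero. Put $x_{(i,c)}=B(i,c)-q$ for $1\le c\le M$. Then
\[
G(D)=Tx+\mu,\qquad T_{m,(i,c)}=D(i,c-m+W),\qquad\mu_m=q\,\bbS_m[D].
\]
The matrix $A=T^\top T$ has entries $A_{(i,c),(i',c+d)}=C_{ii'}(d)$ for $0\le d<W$, and zero for $d\ge W$. Thus $\operatorname{tr}A=M$, and \eqref{eq:V} gives $V\le s^2M\Psi_q(D)$.

The entrywise absolute value $|T|$ consists of $H$ convolution matrices placed side by side. The $i$-th has norm at most $\sum_j|D(i,j)|$. By the Cauchy--Schwarz inequality, $\|T\|^2\le\||T|\|^2\le\alpha$. Since $|L|\le2|T|^\top|T|$ entrywise, we may take $\rho=2\alpha$.

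Put $F=\|Tx\|_2^2-sM$ and $J_\pm=\pm2\mu^\top Tx-\|\mu\|_2^2$. Then
\[
F+J_+=\|G(D)\|_2^2-sM-2\|\mu\|_2^2,\qquad -F+J_-=sM-\|G(D)\|_2^2,
\]
and \eqref{eq:gc} fails only if one of these exceeds $\epsilon sM$. From $\ell(0)=\ell'(0)=0$ and $\ell''\le1/4$ we get $\ell(y)\le y^2/8$, so
\[
\log\bbE\bigl[e^{2J_\pm/\alpha}\bigr]\le\frac{2\|T^\top\mu\|_2^2}{\alpha^2}-\frac{2\|\mu\|_2^2}\alpha\le0.
\]
Let $0<\lambda<1/(7\alpha)$ and $\theta=\lambda\alpha/2$. H\"older's inequality and Lemma~\ref{lem:quad} give
\[
\log\bbE\bigl[e^{\lambda(\pm F+J_\pm)}\bigr]\le(1-\theta)\log\bbE\bigl[e^{\pm\lambda F/(1-\theta)}\bigr]\le\frac{\lambda^2V}{2(1-\theta-6\alpha\lambda)}\le\frac{\lambda^2V}{2(1-7\alpha\lambda)}.
\]
Now apply \eqref{eq:chernoff} with $t=\epsilon sM$. \qed

\section{Proof of Proposition \ref{prop:lower}}
Let $\phi_0=4s\epsilon/(n-4s)$, which is less than $1$. Fix $\phi\in(\phi_0,1)$ and put $k=2\lfloor\phi M/2\rfloor$.

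In ghost imaging, condition on the first $k$ patterns lighting, alternately, exactly the top half and exactly the bottom half. This event has probability $s^{nk/2}$. On it, the first $k$ signals are $\pm\sqrt n/2$ and sum to zero. The other signals are independent and identically distributed, with mean $0$ and variance $s$. By the law of large numbers, as $M\to\infty$,
\[
\frac{\|g(D_*)\|_2^2}{sM}\to1-\phi+\frac{\phi n}{4s}>1+\epsilon
\]
in conditional probability. The probability in the proposition is therefore at least $\frac12s^{n\phi M/2}$ for large $M$. Comparing exponents gives $\epsilon^2/\Delta\le n\phi\log(1/s)$. Let $\phi\downarrow\phi_0$ and use $4s\le1$.

In ghost cytometry, condition on each of the first $k$ columns of $B$ lighting exactly the top half. This event has probability $s^{Hk/2}$, and on it $G_m(D_*)=\sqrt n/2$ for $W\le m\le k$. The signals with $k+W\le m\le M$ are bounded, have mean $0$ and variance $s$, and are independent when their indices differ by at least $W$. Only $O(W)$ other signals remain, all bounded. Chebyshev's inequality gives the same limit as above, under either normalization. Hence $\epsilon^2/\Delta\le H\phi\log(1/s)$, and $H=n/W$ gives the claim. \qed

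\end{document}
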